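# Optimal Overparametrization of the Deep Inverse Prior for Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Untrained neural networks provably solve a class of nonlinear inverse problems once they are wide enough, but the known bounds on the width are not tight. We determine the optimal order, up to a subpolynomial factor, for the two-layer sigmoid Deep Inverse Prior with both layers trained by gradient flow. For bounded signals in $\mathbb R^n$ and operators of condition number $\kappa$, the bound of Buskulic, Fadili and Quéau asks for a width of order at least $\kappa^4n^3$. A width of order $\kappa^2n$ turns out to suffice. Our main result is the converse. For polynomially bounded $\kappa$ and every width between $n$ and $\kappa^2n^{1-\gamma}$, we construct a smooth invertible operator on which, with high probability, the residual keeps 90% of its initial size for a time $\exp(n^c)$. Gradient flow on the signal itself solves the same problem at unit rate. The operator does not depend on the draw of the weights. It exploits the fact that a bounded initialization cannot have Gaussian moments.

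## 1 Introduction

### 1.1 Problem Statement

We wish to estimate $\bar x\in\mathbb R^n$ from an observation $y=F(\bar x)+\varepsilon$, where the forward operator $F:\mathbb R^n\to\mathbb R^m$ may be nonlinear. The Deep Inverse Prior (DIP) [1, 5] searches for $\bar x$ among the outputs of a network with a fixed input $u$. With two layers and width $k$, this network is
$$g(u,\theta)=\frac1{\sqrt k}V\phi(Wu),\qquad \theta=(V,W)\in\mathbb R^{n\times k}\times\mathbb R^{k\times d}.$$
Given a loss $\mathcal L_y$, both layers are initialized at random and follow
$$\dot\theta(t)=-\nabla_\theta\,\mathcal L_y\big(F(g(u,\theta(t)))\big).\tag{1}$$

Buskulic, Fadili and Quéau [1] analyzed (1) when $\mathcal L_y$ satisfies a Kurdyka–Łojasiewicz (KL) inequality with desingularizing function $\psi$, and the Jacobian of $F$ is nondegenerate with constant $\sigma_F$. The relevant size of the problem is
$$\Lambda=\sigma_F^{-1}\,\psi\big(\mathcal L_y(F(g(u,\theta(0))))\big).$$
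They obtain convergence at a dimension-free rate when $k\gtrsim n\bar\Lambda^4$, where $\bar\Lambda$ is a high-probability bound on $\Lambda$. Their experiments indicate that this is not tight.

It is not obvious that any large width is needed. A single sigmoid neuron can already generate every vector of $\mathbb R^n$, and the Jacobian of the network is surjective everywhere. Thus neither expressivity nor spurious critical points give an obstruction. A lower bound has to come from the trajectory of (1), far from its starting point.

### 1.2 Contributions

We first show, by a short argument, that $k\gtrsim\Lambda^2$ suffices for the convergence guarantees of [1] (Theorem 3.1).

Our main contribution is that this cannot be improved by more than a factor $k^{o(1)}$ (Theorem 3.2). Below that width, training can stall for a superpolynomial time, although the problem is noiseless, the loss is quadratic and $F$ is a diffeomorphism. The result holds for every bounded i.i.d. initialization of $V$. In terms of conditioning, the two theorems place the threshold at $\kappa^2n$ (Corollary 3.3).

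The operator acts on the network in three ways.

1. It drives the network around many small loops. A discrepancy between the moments of the initialization and those of a Gaussian turns these loops into a restoring force on the hidden layer.
2. While this force holds the hidden layer, a weak push makes all entries of one row of $V$ large and negative.
3. The push is then reversed. Because of that row, all neurons move deep into the flat part of the sigmoid.

The main technical step is to encode this schedule in one fixed operator without spoiling its condition number.

### 1.3 Relation to Prior Work

**Guarantees for the Deep Inverse Prior.** Linear problems were treated in [2], and nonlinear problems with KL losses in [1]. For linear operators, the analysis was later extended to gradient descent [3], with the same width up to a constant, and to inertial dynamics [4]. These works give sufficient conditions only. Like the lazy training theory [6, 7], they control the variation of the whole Jacobian. Theorem 3.1 combines the Lyapunov argument of [1] with the idea, used for instance by Nguyen [8], of following only the last hidden layer.

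**Lower Bounds for Gradient Methods.** Exponential slowdowns are known for functions with chains of saddle points [9] and for deep scalar linear networks [10]. Our objective has no critical points other than global minimizers, our network is shallow, and the slowdown disappears at an identified width. Activating coordinates one after another is an idea from [9, 11].

**Lie Brackets and Training Dynamics.** Brackets of the gradient fields of a parametrization govern the parameters reachable under time-dependent losses [12], as well as conservation laws [13]. Autonomous losses realizing given arcs from a given initial state appear in [14]. Steering many systems with one control is the subject of ensemble control [15]. Here we need a single objective that works for most random initializations, with nearly optimal quantitative bounds. Our use of non-Gaussianity is inspired by a principle of thermodynamics: work can be extracted from many copies of a state that is not an equilibrium state [16].

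**Paper organization.** Section 2 sets the notation and rewrites (1) as a control system. Section 3 states and discusses the results, and proves the upper bound. Section 4 constructs the operator and proves the lower bound. Section 5 concludes.

## 2 Preliminaries

### 2.1 General Notations

We write $x(t)=g(u,\theta(t))$ and $\mathcal L(t)=\mathcal L_y(F(x(t)))$. The Jacobians of $F$ and $g(u,\cdot)$ are $\mathcal J_F$ and $\mathcal J_g$. Neuron $i$ has preactivation $w_i=(Wu)_i$ and outgoing weights $v_i=(v_{il})_{l\le n}$. Row $l$ of $V$ is $V^l=(v_{il})_{i\le k}$. Averages over neurons are written $\operatorname{Av}(f_i)=\frac1k\sum_if_i$, and $(e_l)$ is the canonical basis of $\mathbb R^n$.

We use two standard concentration bounds. The Azuma–Hoeffding inequality says that a martingale started at $0$, with increments bounded by $b_j$, satisfies
$$\mathbb P\big(\max_j|S_j|\ge t\big)\le2\exp\Big(-t^2\big/\,2\textstyle\sum_jb_j^2\Big).$$
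Next, let $V$ have independent centered entries of variance one, bounded by $D$. For a set $I$ of rows, a vector $b$ with $\|b\|\le1$, and $0<t\le1$, Bernstein's inequality [17, Chapter 2] gives
$$\mathbb P\Big(\Big|\frac1{|I|}\sum_{l\in I}\langle V^l,b\rangle^2-\|b\|^2\Big|\ge t\Big)\le2e^{-c|I|t^2},\qquad c=c(D)>0.\tag{2}$$

### 2.2 Training as a Control System

Let $\|u\|=1$ and define the *control* $r=-k^{-1/2}\nabla(\mathcal L_y\circ F)(x)$. Then (1) reads
$$\dot w_i=\phi'(w_i)\langle v_i,r\rangle,\qquad \dot v_i=\phi(w_i)\,r,$$
and the output satisfies
$$\dot x=\sqrt k\,Hr,\qquad H=\mathcal J_g\mathcal J_g^\top=\operatorname{Av}\big(\phi(w_i)^2\,\mathrm{Id}+\phi'(w_i)^2v_iv_i^\top\big).\tag{3}$$

For the sigmoid $\phi(w)=1/(1+e^{-w})$, we use the variable $z=\int_0^w1/\phi'=2w+2\sinh w$ and set $a(z)=\phi(w)$. Then $a'=\phi'^2=a^2(1-a)^2$, and the dynamics becomes
$$\dot z_i=\langle v_i,r\rangle,\qquad \dot v_i=a(z_i)\,r.\tag{4}$$
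As long as $r_l=0$, row $l$ of $V$ neither moves nor enters the equations for the other variables.

**Lemma 2.1.** *The function $a$ is increasing, and*
$$\frac1{2+|z|}\le a(z)\le\frac2{2+|z|}\qquad\text{for }z\le0.$$
*For each even $s\ge2$, there is $c_s>0$ such that $-\operatorname{sign}(z)\,a^{(s)}(z)\ge c_s|z|^{-s-1}$ for all large $|z|$.*

*Proof.* The bounds on $a$ follow from $e^{|w|}-1\le|z|\le2e^{|w|}$. By induction, $a^{(s)}$ is a polynomial in $a$ with lowest term $s!\,a^{s+1}$. This proves the last claim for negative $z$. The identity $a(-z)=1-a(z)$ gives it for positive $z$. ∎

## 3 Overparametrization Bounds

### 3.1 Main Assumptions

> **Assumptions on the loss and the forward operator**
>
> **A-1.** $\mathcal L_y$ has a locally Lipschitz gradient and minimum $0$. Whenever $0<\mathcal L_y(v)\le\mathcal L(0)$, we have $\psi'(\mathcal L_y(v))\|\nabla\mathcal L_y(v)\|\ge1$. Here $\psi$ is continuous, increasing, $C^1$ away from $0$, and $\psi(0)=0$.
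>
> **A-2.** $\mathcal J_F$ is locally Lipschitz, and there is $\sigma_F>0$ such that $\|\mathcal J_F(x)^\top\nabla\mathcal L_y(F(x))\|\ge\sigma_F\|\nabla\mathcal L_y(F(x))\|$ for all $x$.

> **Assumptions on the network**
>
> **A-3.** $|\phi'|\le B$, $\phi'$ is Lipschitz, and $\sigma_0:=\frac12\big(\mathbb E_{w\sim\mathcal N(0,1)}\phi(w)^2\big)^{1/2}>0$.
>
> **A-4.** $u$ is a unit vector. The entries of $W(0)$ and $V(0)$ are independent of each other and of $u$. Those of $W(0)$ are standard Gaussian. Those of $V(0)$ have a common law $\nu$ with mean $0$, variance $1$ and support in $[-D,D]$.

This is the setting of [1], where A-2 is deduced from a range condition. The only notable restriction is that A-4 asks for i.i.d. entries in $V(0)$, rather than i.i.d. columns. It covers random signs and uniform weights.

Under these assumptions, (1) has a unique solution. It is global, because $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(0)$.

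The lower bound holds within a particularly favorable class. Let $\mathcal P(n,\kappa)$ be the set of problems such that:

- $F$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$ with $F(0)=0$;
- all singular values of $\mathcal J_F(x)$ lie in $[1,\kappa]$, for every $x$;
- $\|\bar x\|_\infty\le2$, $y=F(\bar x)$, and $\mathcal L_y(v)=\frac12\|v-y\|^2$.

These problems satisfy A-1 and A-2 with $\psi(t)=\sqrt{2t}$ and $\sigma_F=1$, so that $\Lambda=\|F(x(0))-y\|$. Moreover,
$$\|x-x'\|\le\|F(x)-F(x')\|\le\kappa\|x-x'\|.\tag{5}$$
In particular, the restricted injectivity condition of [1] holds on the whole space.

### 3.2 Main Results

We begin with the sufficient condition.

**Theorem 3.1.** *Assume A-3 and A-4. With probability at least $1-e^{-ck}$, where $c>0$ depends only on $\phi$, the following holds for all $F$ and $\mathcal L_y$ satisfying A-1, A-2 and*
$$k>16B^2\sigma_0^{-4}\Lambda^2.$$

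*(i) Let $\Psi$ be a primitive of $-\psi'^2$. As long as the loss is positive,*
$$\Psi(\mathcal L(t))\ge\Psi(\mathcal L(0))+\sigma_F^2\sigma_0^2\,t/4.$$

*(ii) The parameters converge to a point $\theta_\infty$ of zero loss, and*
$$\|\theta(t)-\theta_\infty\|\le\frac{2\,\psi(\mathcal L(t))}{\sigma_F\sigma_0}.$$

These are the rates of [1], with the constant $\sigma_0$ in place of $\sigma_{\min}(\mathcal J_g(0))$. Our main result is the following converse.

**Theorem 3.2.** *Let $\phi$ be the sigmoid and assume A-4. There is a constant $C_0$, depending only on $\nu$, with the following property. Let $M\ge2$, $n$ and $k$ be integers such that*
$$M^{C_0}\le n\le k\le\exp\big((\log M)^2/9\big),\tag{6}$$
*and put $\kappa=M^{C_0}\sqrt{k/n}$. Then there is a deterministic problem in $\mathcal P(n,\kappa)$, with $\operatorname{Lip}(\mathcal J_F)\le\kappa/\sqrt n$, for which the following holds with probability at least $1-3/k$:*

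*(i) $\Lambda\le M^{C_0}\sqrt k$;*

*(ii) for all $0\le t\le e^M$,*
$$\|F(x(t))-y\|\ge0.9\,\|F(x(0))-y\|\qquad\text{and}\qquad\|x(t)-\bar x\|\ge\frac{\|\bar x\|}3\ge\frac{\sqrt n}3.\tag{7}$$

**Corollary 3.3.** *Let $\phi$ be the sigmoid and assume A-4.*

*(i) There are $C,c>0$, depending only on $\nu$, such that if $k\ge C\kappa^2n$, then with probability at least $1-3e^{-cn}$, every problem in $\mathcal P(n,\kappa)$ satisfies*
$$\|x(t)-\bar x\|\le\|F(x(t))-y\|\le e^{-ct}\|F(x(0))-y\|\qquad(t\ge0).$$

*(ii) Fix $\alpha,\gamma>0$. There is $c>0$ such that for all large $n$, all $\kappa\le n^\alpha$ and all $n\le k\le\kappa^2n^{1-\gamma}$, some problem in $\mathcal P(n,\kappa)$ satisfies (7) for all $t\le\exp(n^c)$, with probability at least $1-3/k$.*

### 3.3 Discussion and Consequences

**Sharpness.** Take $M=\lceil e^{3\sqrt{\log k}}\rceil$ in Theorem 3.2. The width is then at least $e^{-C\sqrt{\log k}}$ times each of $\Lambda^2$ and $\kappa^2n$, and the delay already exceeds every power of $k$. Hence no condition $k\gtrsim\Lambda^{2-\gamma}$ guarantees convergence in polynomial time. At $k=n$, a condition number $n^{o(1)}$ is enough to stall training.

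**The delay is caused by the network.** For any problem in $\mathcal P(n,\kappa)$, the flow $\dot x=-\nabla(\mathcal L_y\circ F)(x)$ reduces the residual at least as fast as $e^{-t}$. The first two derivatives of our operator are polynomially bounded. The Jacobian of the network is also uniformly nondegenerate at initialization. It degenerates only during training.

**The delay is finite.** Let $U(z)=w+e^w$, so that $U'=a$. By (4), the quantity $\frac12\|v_i\|^2-U(z_i)$ is conserved. A neuron with $w_i(0)\ge0$ therefore keeps $\phi(w_i)\ge e^{-Cn}$. By (3), $H\succeq e^{-C'n}\mathrm{Id}$ at all times, with high probability. So the delay in Corollary 3.3(ii) cannot exceed $e^{O(n)}$.

**Role of the initialization.** The proof brings every neuron to a state with $|z_i|\le2M$ and $v_{i1}\le-cM^2$. No deterministic control could do this if $V(0)$ were Gaussian. Indeed, (4) preserves the measure $e^{U(z)}dz\otimes\mathcal N(0,\mathrm{Id})$, which would dominate the initial law of a neuron since $\phi'(w)\le e^w$. This measure gives those states a mass of at most $4Me^{1+2M-c^2M^4/2}$. Boundedness of $V(0)$, which serves in [1] to obtain concentration, is thus what our construction exploits.

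### 3.4 Proofs

*Proof of Theorem 3.1.* Let $\mu(\theta)=\|\phi(Wu)\|/\sqrt k$. This function is $(B/\sqrt k)$-Lipschitz, and $H\succeq\mu^2\mathrm{Id}$ by (3). At initialization, $\mu^2$ is an average of nonnegative i.i.d. variables of mean $4\sigma_0^2$. By Chernoff's bound, $\mu(\theta(0))\ge\sigma_0$ with probability at least $1-e^{-ck}$.

If the loss vanishes, the flow is stationary from then on. While it is positive and $\mu\ge\sigma_0/2$, assumptions A-1 and A-2 give $\psi'(\mathcal L)\|\dot\theta\|\ge\sigma_F\sigma_0/2$. Since $\dot{\mathcal L}=-\|\dot\theta\|^2$, we get
$$-\frac d{dt}\psi(\mathcal L)\ge\frac{\sigma_F\sigma_0}2\|\dot\theta\|,\qquad\frac d{dt}\Psi(\mathcal L)\ge\frac{\sigma_F^2\sigma_0^2}4.\tag{8}$$
This part of the trajectory has length at most $2\Lambda/\sigma_0$. Along it,
$$\mu\ge\sigma_0-\frac{2B\Lambda}{\sigma_0\sqrt k}>\frac{\sigma_0}2.$$
Hence $\mu$ never reaches $\sigma_0/2$. Integrating the second inequality in (8) proves (i) and forces $\mathcal L(t)\to0$. Integrating the first proves (ii). ∎

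*Proof of Corollary 3.3.* (i) Apply (2) conditionally on $W(0)$. This gives $\|x(0)\|^2\le2n$ with probability at least $1-2e^{-cn}$. Then $\Lambda\le4\kappa\sqrt n$ by (5). Theorem 3.1 with $\Psi=-\frac12\log$, followed by (5), gives the claim.

(ii) Apply Theorem 3.2 with $M=\lceil n^c\rceil$ and $c=\min(\gamma,1)/(3C_0)$. For large $n$, condition (6) holds and $M^{C_0}\sqrt{k/n}\le\kappa$. ∎

## 4 Construction of a Stalling Operator

This section proves Theorem 3.2. The constants $c,C>0$ depend only on $\nu$ and may change from line to line. We write $O^*(t)$ for a quantity bounded in absolute value by $M^Ct$.

We set $h=M^{-A}$. The integer $A$ is chosen large compared with the finitely many exponents hidden in $O^*$, none of which depends on $A$. The constant $C_0$ is chosen last. Since (6) implies $\log M\ge9C_0$, we may assume that $M$ is large.

An event is *likely* if it fails with probability at most $k^Ce^{-M}$. By (6), any fixed number of likely events hold together with probability at least $1-1/k$.

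### 4.1 A Confining Loop

Given four distinct coordinates $l_1,\dots,l_4$, define
$$d^{(1)}=\frac{e_{l_1}-e_{l_2}}{\sqrt2},\qquad d^{(2)}=\frac{e_{l_3}-e_{l_4}}{\sqrt2},\qquad p=\langle v,d^{(1)}\rangle,\qquad q=\langle v,d^{(2)}\rangle.$$
By (4), the controls $d^{(1)}$ and $d^{(2)}$ move the variables $(z,p,q)$ of a neuron along the vector fields
$$X_1=p\,\partial_z+a(z)\,\partial_p,\qquad X_2=q\,\partial_z+a(z)\,\partial_q.$$

At initialization, $p$ and $q$ are independent, with a common law $\tilde\nu$ that is symmetric, bounded and of variance one. Let $s$ be the first order at which the moments of $\tilde\nu$ and $\mathcal N(0,1)$ differ. It exists because $\tilde\nu$ is bounded. It is even and at least $4$.

By a *bracket* we mean an iterated Lie bracket of $X_1,X_2$. Its *length* is its number of factors. The $z$-component of a field $\mathcal B$ is $\mathcal Bz$.

**Lemma 4.1 (Mean of the brackets).** *Fix $z$, and let $p,q$ be independent with law $\tilde\nu$. Every bracket $\mathcal B$ of length at most $s+1$ satisfies $\mathbb E[\mathcal Bz]=0$. There are a bracket $\mathcal B_*$ of length $s+2$ and a constant $\beta>0$, both independent of $z$, such that*
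$$\mathbb E[\mathcal B_*z]=\beta\,a^{(s)}(z).$$

*Proof.* We first compute the expectation $\mathbb E_{\mathcal N}$ for standard Gaussian $p,q$. Both $X_1$ and $X_2$ are divergence-free for the density $\exp(U(z)-(p^2+q^2)/2)$. So is every bracket $\mathcal B$. For $f$ smooth in $z$ and polynomial in $(p,q)$, integration by parts in $(p,q)$ then gives
$$e^U\,\mathbb E_{\mathcal N}[\mathcal Bf]=\partial_z\big(e^U\,\mathbb E_{\mathcal N}[f\,\mathcal Bz]\big).$$
Thus $\mathbb E_{\mathcal N}[\mathcal B(\mathcal B'z)]$ is symmetric in the brackets $\mathcal B,\mathcal B'$, and $\mathbb E_{\mathcal N}\big[[\mathcal B,\mathcal B']z\big]=0$. Since also $\mathbb E_{\mathcal N}[X_jz]=0$, the Gaussian mean of $\mathcal Bz$ vanishes for every bracket.

We next bound degrees in $(p,q)$. With $R=p\partial_q-q\partial_p$, one has
$$[X_1,X_2]=a'R,\qquad[X_1,R]=X_2,\qquad[X_2,R]=-X_1.$$
For $\mathcal B=f_0R+f_1X_1+f_2X_2$, it follows that
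$$\begin{aligned}[X_1,\mathcal B]&=(X_1f_0+a'f_2)R+(X_1f_1)X_1+(X_1f_2+f_0)X_2,\\ [X_2,\mathcal B]&=(X_2f_0-a'f_1)R+(X_2f_1-f_0)X_1+(X_2f_2)X_2.\end{aligned}$$
By the Jacobi identity, every bracket is a linear combination of brackets of the same length built by these two operations. By induction, a bracket of length $j\ge2$ has the above form with $\deg f_0\le j-2$ and $\deg f_1,\deg f_2\le j-3$. Hence $\mathcal Bz=pf_1+qf_2$ has degree at most $j-2$. For $j\le s+1$, its mean equals its Gaussian mean, which is zero. The case $j=1$ is immediate.

Finally, consider $\operatorname{ad}_{X_1}^jX_2$ for $j\ge2$. The first recursion shows that $f_1=0$, and that the leading terms of $f_0$ and $f_2$ are $p^{j-1}a^{(j)}$ and $(j-1)p^{j-2}a^{(j-1)}$. The second recursion then gives
$$[X_2,\operatorname{ad}_{X_1}^sX_2]\,z=a^{(s)}(z)\big((s-1)p^{s-2}q^2-p^s\big)+\text{terms of degree less than }s.$$
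Only the monomial $p^s$ has a mean different from its Gaussian mean. The mean of this expression is therefore $(\mathbb E_{\mathcal N}p^s-\mathbb Ep^s)\,a^{(s)}(z)$. The coefficient is nonzero, and we make it positive by reversing the outer bracket if necessary. ∎

By Lemma 2.1, this mean points toward the origin when $|z|$ is large.

The operator will only be able to measure time through the output of the network. This introduces a speed factor common to all neurons,
$$\Theta=\operatorname{Av}\big(a(z_i)^2+a'(z_i)\big).$$
Let $X_1,X_2$ now act on all neurons simultaneously, and put $Z_j=X_j/\Theta$. These are fields on $\mathbb R^{3k}$. On the box $\mathcal D=[-3M,3M]^{3k}$, Lemma 2.1 gives
$$cM^{-2}\le\operatorname{Av}(a(z_i)^2)\le\Theta\le2.\tag{9}$$

**Lemma 4.2 (One loop).** *On $\mathcal D$, the fields $Z_j$ are $O^*(1)$-bounded and $O^*(1)$-Lipschitz for the maximum norm. Moreover, there is a word $(\epsilon_1,j_1),\dots,(\epsilon_L,j_L)$ with letters in $\{\pm1\}\times\{1,2\}$, depending only on $\nu$, with the following property.*

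*Fix $z_i\in[-2M,2M]$, and draw all $p_i,q_i$ independently from $\tilde\nu$. Following $\epsilon_1Z_{j_1},\dots,\epsilon_LZ_{j_L}$ in turn, each for time $h$, changes $z_i$ by*
$$h^{s+2}\Delta_i+O^*(h^{s+3}).$$
*Here $\Delta_i=O^*(1)$ is a function of the starting point, and*
$$\mathbb E\Delta_i=\beta\,\Theta^{-s-2}a^{(s)}(z_i)+O^*(k^{-1/2}).$$

*Proof.* Consider polynomials in $1/\Theta$, in the variables $a(z_i),p_i,q_i$ of one neuron, and in averages of monomials in $(a(z),p,q)$. This class is stable under $Z_1,Z_2$ and contains their components. By (9), each fixed member is $O^*(1)$-bounded and $O^*(1)$-Lipschitz on $\mathcal D$, uniformly in $k$. This proves the first claim. It also shows that the flows considered here stay in $\mathcal D$.

For formal series in noncommuting variables, the group commutator of $1+h^jP+\cdots$ and $1+h^{j'}P'+\cdots$ is $1+h^{j+j'}[P,P']+\cdots$. Iterating along $\mathcal B_*$ produces a word such that
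$$e^{\epsilon_1hZ_{j_1}}\cdots e^{\epsilon_LhZ_{j_L}}=1+h^{s+2}\mathcal B_*(Z_1,Z_2)+\cdots.$$
Taylor's formula along the successive flows gives the stated increment, with $\Delta_i=\mathcal B_*(Z_1,Z_2)z_i$. The remainder involves $(s+3)$-fold derivatives of $z_i$ along $Z_1,Z_2$, which are $O^*(1)$.

By the Leibniz rule,
$$\mathcal B_*(Z_1,Z_2)=\Theta^{-s-2}\mathcal B_*(X_1,X_2)+\sum_{\mathcal B}c_{\mathcal B}\,\mathcal B(X_1,X_2).$$
The sum runs over brackets of length at most $s+1$. Each $c_{\mathcal B}$ is a fixed polynomial in $1/\Theta$ and in averages as above. Here $\Theta$ is deterministic, and each average has independent bounded terms. So $c_{\mathcal B}$ has standard deviation $O^*(k^{-1/2})$.

By Lemma 4.1, $\mathcal Bz_i$ is centered. It is also bounded, so Cauchy–Schwarz gives $\mathbb E[c_{\mathcal B}\,\mathcal Bz_i]=O^*(k^{-1/2})$. The same lemma gives the mean of the first term. ∎

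### 4.2 Encoding the Loops in a Potential

**Parameters and coordinates.** Set
$$\zeta=h^{s+2},\qquad\delta=h^{s+3},\qquad\eta=\delta^3,\qquad N=M^3/\delta,\qquad J=NLh/\eta+1.$$
We will perform $N$ loops, cutting each letter of the word into $h/\eta$ short *phases*. The coordinates of $\mathbb R^n$ have the following roles.

- Coordinate $1$ indexes the row of $V$ to be made negative.
- Coordinate $2$ serves to make $F$ invertible.
- Each loop has four coordinates of its own, and hence its own directions $d^{(1)},d^{(2)}$.
- Each phase $j\le J$ has its own *clock* coordinate $c_j$.
- The remaining coordinates form a set $I$, used to detect saturation.

For $C_0$ large, $|I|\ge n/2$. We normalize the output by
$$Y_l=x_l/\sqrt k\quad(l\notin I),\qquad Y_l=x_l/\sqrt{|I|}\quad(l\in I),\qquad\rho^2=\sum_{l\in I}Y_l^2.$$

**The schedule.** Go through the $N$ loops in order. For each letter $(\epsilon,j)$ of the word, list $h/\eta$ copies of the vector $\epsilon d^{(j)}$ of the current loop. This defines $d_1,\dots,d_{J-1}$. Put $d_J=0$ and $e_{c_0}=0$, and let
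$$E_j=d_j-\zeta e_1+\delta(e_{c_{j-1}}+e_{c_j})\quad(1\le j\le J),\qquad E_{J+1}=e_1+e_{c_J}.$$

**The potential.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Note that $\chi'=0$ wherever $\chi\in\{0,1\}$. Let $K=M^7$. Choose a smooth function $T:\mathbb R\to[-2K,2K]$ that is the identity on $[-K,K]$ and has $|T'|,|T''|\le C$. Define
$$Q_j(Y)=T(\langle E_j,Y\rangle)+4Kj,\qquad\chi_j(Y)=\chi\Big(\frac{Y_{c_j}-\delta\eta}{\delta^2\eta}\Big).$$
Then $Q_{j+1}\ge Q_j$ everywhere. Set
$$\Gamma_1=Q_1,\qquad\Gamma_{j+1}=(1-\chi_j)\Gamma_j+\chi_jQ_{j+1}\quad(1\le j\le J),$$
and finally
$$\Gamma=Q_{J+1}+\chi(M^3\rho^2-1)\,(\Gamma_{J+1}-Q_{J+1})+\delta Y_2.\tag{10}$$
Thus a clock that has passed its threshold overrides all earlier clocks. When $\rho$ is small, all clocks are ignored.

The function $\Gamma-\delta Y_2$ does not depend on $Y_2$. It is bounded, together with its first two derivatives, by a power of $M$ whose exponent depends only on $\nu$ and $A$. To see this, note that $|\Gamma_j|\le4K(J+2)$. Each step of the recursion is a convex combination, so differentiating $\chi_j$ adds only a fixed power of $M$ to the bound on the gradient. With this bound in hand, the same argument applies to the Hessian.

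**Proposition 4.3.** *Consider (4) with control $r=\nabla\Gamma(Y)$, and denote its time variable by $\tau$. With probability at least $1-3/k$, for all $0\le\tau\le e^{2M}$,*
$$r_l=0\quad(l\in I),\qquad|Y_l|\le M^6\quad(l\notin I),\qquad\rho^2\le3/2.$$

The output therefore stays in a region of polynomial size for an exponential time, although $\partial_2\Gamma=\delta$ everywhere.

### 4.3 Proofs

To keep track of independence, we study an auxiliary solution of (4) with the same initialization. We will show that, with high probability, its control equals $\nabla\Gamma(Y)$.

Put $\tau_0=0$ and $\chi_0=1$. Phase $j\in\{1,\dots,J+1\}$ starts at time $\tau_{j-1}$ and uses the control
$$r=\nabla\big[(1-\chi_{j-1})Q_{j-1}+\chi_{j-1}Q_j\big]+\delta e_2.\tag{11}$$
A phase $j\le J$ ends at the first time $\tau_j\ge\tau_{j-1}$ at which $Y_{c_j}\ge\delta\eta$. Phase $J+1$ ends at $\tau_J+\eta$. After that, the control is the constant vector
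$$E_*=e_1+e_{c_J}+\delta e_2.$$

We *abort* the construction as soon as one of the following occurs during a phase:
$$\text{(a) }\max_i|z_i|\ge2M,\qquad\text{(b) }\max_{i,l}|v_{il}|\ge M^6,\qquad\text{(c) }\int_{\tau_{j-1}}^\tau\|r\|_1\ge M^3\eta.$$
Since $r_2=\delta$, each phase ends or aborts in finite time.

Before any abort, we have $|Y_l|\le M^6$ for $l\notin I$. As $\|E_j\|_1\le2$, the truncation $T$ is inactive, and (11) becomes
$$r=(1-\chi_{j-1})E_{j-1}+\chi_{j-1}E_j+\delta e_2+\omega\,e_{c_{j-1}}.\tag{12}$$
Here $\omega\ge0$ because $Q_j\ge Q_{j-1}$, and $\omega=0$ whenever $\chi_{j-1}=1$.

Up to the end of phase $j$, the construction depends only on $w(0)$, on row $2$, and on the rows in the supports of $E_1,\dots,E_j$. All other rows still have their initial values and are independent of that history.

**Lemma 4.4 (The clocks).** *On a likely event, criterion (c) is never met, and the following holds in every phase $j$, up to its end or an abort.*

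*(i) $\chi_{j'}=0$ for $j\le j'\le J$, and $\chi_{j-2}=1$ if $j\ge3$.*

*(ii) $\chi_{j-1}=1$ after an initial interval of length $O^*(\delta\eta)$, and $\int\omega=O^*(\delta^2\eta)$.*

*(iii) If $j\le J$ and the phase is completed, then*
$$\tau_j-\tau_{j-1}=\frac\eta{\Theta(\tau_{j-1})}+O^*(\delta\eta),\qquad\int_{\tau_{j-1}}^{\tau_j}\|r-d_j\|_1=O^*(\zeta\eta).$$

*Proof.* Suppose that phase $j$ is reached, and let $l\in\{c_j,\dots,c_J\}$. Row $l$ has not been used at time $\tau_{j-1}$. Condition on $w(0)$ and on all other rows. At that time,
$$Y_l=\operatorname{Av}(a(z_i)v_{il}),\qquad H_{ll}-\Theta=\operatorname{Av}\big(a'(z_i)(v_{il}^2-1)\big),\qquad H_{ll'}=\operatorname{Av}(a'(z_i)v_{il}v_{il'})$$
are averages of independent centered terms of size $O^*(1)$, for any $l'\ne l$ outside $I$. Since $k\ge M^{C_0}$, Hoeffding's inequality makes it likely that all of them are at most $\eta^2$ in absolute value, for all $j,l,l'$. We work on this event.

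Over phases $j,j+1,j+2$, we have $\int\|r\|_1\le3M^3\eta$. So $\Theta$ and the entries of $H$ vary by $O^*(\eta)$. Integrating $\dot Y_l=(Hr)_l$ gives, throughout these phases,
$$Y_l(\tau)=\Theta\int_0^\tau r_l+O^*(\eta^2).\tag{13}$$
In this formula, $\Theta$ may be evaluated at any time in these phases.

For $j=1$, claim (ii) is trivial. For $j\ge2$, clock $c_{j-1}$ reads exactly $\delta\eta$ at time $\tau_{j-1}$, and $r_{c_{j-1}}\ge\delta+\omega$ in phase $j$. Applying (13) to this clock gives
$$Y_{c_{j-1}}(\tau)\ge\delta\eta+\Theta\Big(\delta(\tau-\tau_{j-1})+\int_{\tau_{j-1}}^\tau\omega\Big)-O^*(\eta^2).$$
Whenever $\chi_{j-1}<1$, the left side is less than $\delta\eta+\delta^2\eta$. By (9), the bracket is then $O^*(\delta^2\eta)$. Since $\omega$ vanishes at all other times, (ii) follows.

For $j\le J$, we have $r_{c_j}=\delta\chi_{j-1}$ in phase $j$. By (ii) and (13),
$$Y_{c_j}(\tau)=\Theta\,\delta\,(\tau-\tau_{j-1})+O^*(\delta^2\eta).$$
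This gives the duration in (iii). It also shows that every phase, completed or not, lasts at most $CM^2\eta$. The second estimate in (iii) now follows from (12) and (ii). Moreover, $\int\|r\|_1\le CM^2\eta$ over each phase, which rules out (c).

It remains to prove (i). We have $\chi_j=0$ by the definition of $\tau_j$. Later clocks have received no control, so they read $O^*(\eta^2)<\delta\eta$. Clock $c_{j-2}$ read $\delta\eta$ at time $\tau_{j-2}$. Its control was at least $\delta$ in phase $j-1$ and is nonnegative in phase $j$. By (13) and (iii), it reads at least $2\delta\eta-O^*(\delta^2\eta)$ in phase $j$. Hence $\chi_{j-2}=1$. ∎

**Lemma 4.5 (Making the first row negative).** *On a likely event, if $\max_i|z_i(0)|\le M$, then the construction is not aborted. Moreover, $|v_{il}|\le CM^5$ in all phases, and at time $\tau_{J-1}$,*
$$v_{i1}\le-cM^2\quad\text{and}\quad|v_{i2}|\le D+1\qquad\text{for all }i.$$

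*Proof.* We work on the event of Lemma 4.4. The phases have total duration at most $CM^2J\eta\le CM^5/\zeta$. So the entries of row $1$ move by at most $CM^5$, and those of row $2$ by at most $CM^5\delta/\zeta\le1$. Any other row receives control in at most $Lh/\eta+3$ phases, so its entries move by $O^*(h)\le1$. This rules out (b).

Consider a completed loop, with its variables $(z_i,p_i,q_i)_{i\le k}$. By Lemma 4.4(iii), each of its phases changes these variables by $\eta$ times the appropriate field $\pm Z_1$ or $\pm Z_2$, up to $O^*(\zeta\eta)$. The flow of that field for time $\eta$ does the same, up to $O^*(\eta^2)$.

There are $Lh/\eta$ phases in the loop. By the Lipschitz bound in Lemma 4.2, errors are amplified by at most $e^{O^*(h)}\le2$. The total error is thus $O^*(\zeta h)$, and the loop changes $z_i$ by
$$h^{s+2}\Delta_i+O^*(h^{s+3}).$$

The four rows of a loop are unused when it starts. Lemma 4.2 therefore gives the conditional mean $\bar\Delta_i$ of $\Delta_i$, given the history before that loop. Put $\Delta_i=0$ for loops that are not reached. The partial sums of $h^{s+2}(\Delta_i-\bar\Delta_i)$ form a martingale. The squares of the bounds on its increments sum to
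$$N\cdot O^*(h^{2s+4})=O^*(h^{s+1})\le\frac1{2M}.$$
By Azuma's inequality, it is likely that these martingales stay in $[-1,1]$ for all $i$.

Apart from the martingale increment, a loop changes $z_i$ by
$$h^{s+2}\Big(\beta\,\Theta^{-s-2}a^{(s)}(z_i)+O^*(k^{-1/2}+h)\Big).$$
Suppose that $M\le|z_i|\le2M$ at the start of the loop. By Lemma 2.1 and (9), the first term in the bracket points toward $0$ and has size at least $cM^{-s-1}$. It dominates the second term.

During a complete or partial loop, and during the last two phases, $z_i$ moves by $O^*(h)\le1$. Observed at the ends of loops, an excursion above $M$ therefore starts at most at $M+1$. It can then gain at most $2$, from the martingale. The same holds below $-M$. Thus $|z_i|\le M+4$ in all phases, which rules out (a).

Finally, $r_1=-\zeta$ up to time $\tau_J$, and
$$\tau_{J-1}\ge(J-1)\eta/3=LM^3/(3\zeta).$$
Since $a(z_i)\ge c/M$, we get $v_{i1}(\tau_{J-1})\le D-cM^2$. ∎

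**Lemma 4.6 (Saturation).** *On a likely event, if $\max_i|z_i(0)|\le M$, the following holds.*

*(i) On $[\tau_J+\eta,\tau_J+e^{2M}]$, each $z_i$ decreases and $|v_{il}|\le M^6$.*

*(ii) On $[\tau_J+1,\tau_J+e^{2M}]$, we have $a(z_i)\le CM^{-2}$ for all $i$.*

*(iii) On $[\tau_J+\eta,\tau_J+1]$, we have $\chi_J=1$.*

*Proof.* Write $\vartheta=\tau-\tau_J$ and $\pi_i=\langle v_i,E_*\rangle$. For $\vartheta\ge\eta$,
$$\dot z_i=\pi_i,\qquad\dot\pi_i=\|E_*\|^2a(z_i)\le3a(z_i).$$
The last two phases change the weights by $O^*(\eta)$. By Lemma 4.5, at $\vartheta=\eta$ we therefore have $z_i\le2M$ and $\pi_i\le-3P$, where $P=cM^2$ for a suitable $c$. It follows that $z_i\le-P$ and $\pi_i\le-2P$ at $\vartheta=1$.

From then on, as long as $\pi_i\le-P$, we have $z_i\le-P\vartheta$ and so $a(z_i)\le2/(P\vartheta)$. The integral of this bound over $[1,e^{2M}]$ is $4M/P\le1$. Hence $\pi_i$ increases by at most $3$ on that interval and never reaches $-P$. Each $v_{il}$ moves by at most $2$ between $\vartheta=\eta$ and $\vartheta=e^{2M}$. This proves (i) and (ii).

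For (iii), let $(\tilde z,\tilde v)(\vartheta)$ solve (4) with constant control $E_*$, starting from the state at time $\tau_{J-1}$. Because $d_J=0$, Lemma 4.4(iii) shows that the states at times $\tau_{J-1}$ and $\tau_J$ differ by $O^*(\zeta\eta)$. By Lemma 4.4(ii), $\int\|r-E_*\|_1=O^*(\delta\eta)$ over phase $J+1$. The system with control $E_*$ is $3$-Lipschitz for the maximum norm.

Let $\xi_i=v_{ic_J}(0)$. Grönwall's inequality gives, for $0\le\vartheta\le1$,
$$Y_{c_J}(\tau_J+\vartheta)=\operatorname{Av}\big(a(\tilde z_i(\vartheta))\,\xi_i\big)+\operatorname{Av}\Big(a(\tilde z_i(\vartheta))\int_0^\vartheta a(\tilde z_i)\Big)+O^*(\zeta\eta).\tag{14}$$

Condition on the history up to $\tau_{J-1}$, which is independent of the $\xi_i$. We have
$$\tilde z_i''=\|E_*\|^2a(\tilde z_i),\qquad\tilde z_i'(0)=v_{i1}(\tau_{J-1})+\delta v_{i2}(\tau_{J-1})+\xi_i.$$
Since $a$ is increasing, $\tilde z_i(\vartheta)$ is a nondecreasing function of $\xi_i$ alone. As $\xi_i$ is centered, the terms of the first average in (14) have nonnegative means. They are also independent, bounded by $D$, and $O^*(1)$-Lipschitz in $\vartheta$. By Hoeffding's inequality on a grid of mesh $1/k$, it is likely that this average is at least $-\eta^2$ on all of $[0,1]$.

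By Lemma 4.5, $\tilde z_i\ge-CM^5$ on $[0,1]$. The second average in (14) is thus at least $c\vartheta M^{-10}$. For $\eta\le\vartheta\le1$, we conclude that
$$Y_{c_J}\ge c\eta M^{-10}-O^*(\zeta\eta)\ge2\delta\eta,$$
and so $\chi_J=1$. ∎

*Proof of Proposition 4.3.* With probability at least $1-2/k$, all $|w_i(0)|$ are at most $2\sqrt{\log k}$. By (6), we then have $|z_i(0)|\le2M^{2/3}\le M$. We assume this, together with the events of the preceding lemmas.

None of these events involves the rows in $I$, and neither does the auxiliary trajectory $z(\cdot)$. Condition on $w(0)$ and on the other rows. The curve
$$b(\tau)=k^{-1/2}\big(a(z_i(\tau))\big)_{i\le k},\qquad0\le\tau\le\tau_J+e^{2M},$$
is then fixed and lies in the unit ball. During the phases, its length is $J\cdot O^*(\eta)\le\sqrt k$. Afterwards its length is at most $\sqrt k$, because each coordinate is monotone.

We have $\rho^2=|I|^{-1}\sum_{l\in I}\langle V^l,b\rangle^2$. The difference $\rho^2-\|b\|^2$ is a $Ck$-Lipschitz function of $b$ on the unit ball. Apply (2) with $t=M^{-4}/2$ at $k^2$ points equally spaced along the curve. It is then likely that
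$$\big|\rho^2-\operatorname{Av}(a(z_i)^2)\big|\le M^{-4}\qquad\text{on }[0,\tau_J+e^{2M}].\tag{15}$$
In particular, $\rho^2\le3/2$.

We now check that the auxiliary control equals $\nabla\Gamma(Y)$.

- During the phases, (9) and (15) give $\rho^2\ge2M^{-3}$. The cutoff in (10) equals $1$, and Lemma 4.4(i) reduces $\nabla\Gamma$ to (11).
- On $[\tau_J+\eta,\tau_J+1]$, we have $\chi_J=1$. So $\Gamma_{J+1}-Q_{J+1}$ vanishes together with its gradient, and $\nabla\Gamma=E_*$.
- On $[\tau_J+1,\tau_J+e^{2M}]$, Lemma 4.6(ii) and (15) give $\rho^2\le CM^{-4}\le M^{-3}$. The cutoff in (10) vanishes, and again $\nabla\Gamma=E_*$.

By uniqueness, the auxiliary solution is the solution driven by $\nabla\Gamma$ on this whole interval. Its control vanishes on $I$, and $|Y_l|\le\max_i|v_{il}|\le M^6$ for $l\notin I$. The total failure probability is at most $3/k$. ∎

It remains to turn $\Gamma$ into the residual of an inverse problem.

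*Proof of Theorem 3.2.* In this proof, a *power of $M$* has an exponent that depends only on $\nu$ and $A$.

Let $\bar x_l=2$ for $l\in I$ and $\bar x_l=0$ otherwise. Its normalized version $\bar Y$ has $\rho^2=4$. For a power $K_1$ of $M$ to be fixed below, define $G:\mathbb R^n\to\mathbb R^n$ by
$$G_l(Y)=Y_l-\bar Y_l\quad(l\ne2),\qquad G_2(Y)=K_1-\Gamma(Y)-\chi(\rho^2-2)\big(K_1-\Gamma(\bar Y)\big).$$
Then $G(\bar Y)=0$. The component $G_2$ equals $-\delta Y_2$ plus a function of the other coordinates. So $G$ is a diffeomorphism, and $DG$, $(DG)^{-1}$ and $D^2G$ are bounded by a power of $M$.

Next we bend a family of hyperplanes into spheres. For $\xi\in\mathbb R^n$, write $\xi'=\xi-\xi_2e_2$, and set
$$S(\xi)=\xi+\chi\Big(2-\frac{\|\xi-e_2\|^2}{c_*^2}\Big)\Big(\sqrt{\xi_2^2-\|\xi'\|^2}-\xi_2\Big)e_2.$$
The correction is understood to be zero where the cutoff vanishes. The last bracket vanishes at $e_2$ together with its gradient. Hence $\|DS-\mathrm{Id}\|\le Cc_*\le1/2$ for a small absolute constant $c_*\le1/20$. So $S$ is a diffeomorphism with bounded second derivative, $S(0)=0$, and
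$$\|S(\xi)\|=\xi_2\qquad\text{whenever }\|\xi-e_2\|\le c_*.\tag{16}$$

Let $K_2$ be a power of $M$ with $K_2\ge2\sup\|(DG)^{-1}\|$. We define
$$F(x)=K_1K_2\sqrt k\,\Big[S\big(G(Y)/K_1\big)-S\big(G(0)/K_1\big)\Big],\qquad y=F(\bar x).$$
This is a smooth diffeomorphism with $F(0)=0$. Its Jacobian is $K_2\,DS\,DG$ times a diagonal matrix with entries $1$ and $\sqrt{k/|I|}\in[1,\sqrt{2k/n}]$. For $C_0$ large, its singular values therefore lie in $[1,M^{C_0}\sqrt{k/n}]$. A second differentiation gives $\operatorname{Lip}(\mathcal J_F)\le M^{C_0}\sqrt k/n$.

Now consider the trajectory of Proposition 4.3, for $\tau\le e^{2M}$. Since $\rho^2\le3/2$, we have $G_2=K_1-\Gamma$ in a neighborhood of it. Along the trajectory,
$$\|G(Y)-K_1e_2\|\le|\Gamma(Y)|+\|Y-\bar Y\|.$$
There are only $2+4N+J$ coordinates outside $I$. The right side is thus bounded by a power of $M$ that does not depend on $K_1$. We fix $K_1$ so that this bound is less than $c_*K_1$. By (16), in a neighborhood of the trajectory,
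$$\|F(x)-y\|=K_2\sqrt k\,\big(K_1-\Gamma(Y)\big).\tag{17}$$

Along the trajectory, $\nabla\Gamma$ has no component in $I$. The control generated by the quadratic loss is therefore
$$-k^{-1/2}\,\nabla_x\tfrac12\|F(x)-y\|^2=K_2^2\big(K_1-\Gamma(Y)\big)\nabla\Gamma(Y).$$
So the solution of (1) follows this same trajectory, with the time change
$$0<\frac{d\tau}{dt}=K_2^2\,(K_1-\Gamma)\le M^{C_0}\le e^M.$$
Times $t\le e^M$ thus correspond to $\tau\le e^{2M}$.

On this interval, $|\Gamma|\le K_1/20$. Identity (17) gives claim (i). It also gives the first inequality in (7), since $19/21>0.9$. Finally, $\|\bar x\|=2\sqrt{|I|}\ge\sqrt n$, and
$$\|x(t)-\bar x\|\ge(2-\rho)\sqrt{|I|}\ge\|\bar x\|/3.\qquad∎$$

## 5 Conclusion and Future Work

For nonlinear inverse problems, the overparametrization bound of [1] can be lowered from $n\bar\Lambda^4$ to $\Lambda^2$, and no further than a subpolynomial factor beyond that. For bounded signals and polynomial conditioning, the threshold among widths $k\ge n$ is $\kappa^2n$, up to a factor $n^{o(1)}$. It separates a dimension-free convergence rate from a superpolynomial delay.

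The lower bound is a worst-case statement. The operator is designed for a given width and a given law of initialization, and we have treated only gradient flow with the sigmoid. We do not know whether the remaining factor $e^{O(\sqrt{\log k})}$, which comes from the extreme values of $W(0)u$, can be removed. The case of Gaussian output weights is also open. Our mechanism is unavailable there, and it would be interesting to know whether a smaller width then suffices.

## References

[1] N. Buskulic, J. Fadili, Y. Quéau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128, 2023.

[2] N. Buskulic, Y. Quéau, J. Fadili. Convergence guarantees of overparametrized wide deep inverse prior. arXiv:2303.11265, 2023.

[3] N. Buskulic, J. Fadili, Y. Quéau. Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent. arXiv:2403.05395, 2024.

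[4] N. Buskulic, J. Fadili, Y. Quéau. Implicit regularization of the deep inverse prior trained with inertia. arXiv:2506.02986, 2025.

[5] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. *International Journal of Computer Vision* 128, 2020.

[6] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[7] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

[8] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.

[9] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.

[10] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. arXiv:1809.08587, 2018.

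[11] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[12] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. arXiv:2207.04036, 2022.

[13] S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. arXiv:2307.00144, 2023.

[14] S. Tao. When parameter gradient flows close in representation space. arXiv:2610.27474, 2026.

[15] A. Agrachev, Y. Baryshnikov, A. Sarychev. Ensemble controllability by Lie algebraic methods. *ESAIM: Control, Optimisation and Calculus of Variations* 22, 2016.

[16] W. Pusz, S. L. Woronowicz. Passive states and KMS states for general quantum systems. *Communications in Mathematical Physics* 58, 1978.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
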